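# K-Best Transformation Synchronization with a Majority of Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

K-best transformation synchronization, introduced by Sun, Zhuo, Mohan and Huang, computes several candidate poses for each scan of a possibly symmetric object. Their recovery theorem needs more than 90% of the measurements to be correct and an observation graph of polynomial degree. In this paper, we show that $K$ candidates suffice as soon as each true mode is measured with probability above $1/(K+1)$, and that this threshold cannot be lowered. All remaining measurements may be adversarial, so any constant fraction of inliers can be handled. Our algorithm propagates transformations along random walks with signed weights and then clusters them. On random graphs of large constant degree, it finds every true relative transformation of almost every pair of scans, with error at most 40 times the inlier noise. For growing degree it runs in almost linear time per root. Without inlier noise it works over any group.

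## 1. Introduction

Multi-scan registration and structure-from-motion both require turning unreliable pairwise transformations into consistent poses. If the scanned object has $K^*$ symmetries, each pair of scans has $K^*$ correct relative transformations. Sun et al. [1] therefore proposed to output several poses per scan. Their main theorem concerns an Erdős–Rényi graph on $n$ scans with edge probability $p_e$, where each measurement is correct with probability $p_g$ and adversarial otherwise. It recovers $K^*$ and all poses when
$$np_e=n^{1/(d-\epsilon_0)},\qquad p_g>c^{1/d},$$
for constants $d>3$, $0<\epsilon_0<1$ and $c>0.75$. This forces $p_g>0.9$, and forces $p_g\to1$ as the graph becomes sparser.

In this paper, we study all constant inlier rates, including $p_g<1/2$. An adversary who controls most of the edges can plant false solutions that are as consistent as the true one, so unique recovery is impossible. A K-best output remains meaningful, because a short list can still contain the truth.

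Let $\alpha$ be the probability of each true mode, so that $\alpha=p_g/K^*$ for equally likely modes. We prove that lists of length $K$ succeed on almost all pairs whenever
$$\alpha>\frac1{K+1}.$$
This is the condition one would need with unlimited repeated measurements of every pair. We attain it with a constant number of measurements per scan, when almost no pair is measured at all.

Plain propagation does not reach this condition. A path of length $k$ avoids outliers only with probability $p_g^k$, and inlier noise accumulates along it. We give paths of different lengths weights of different signs, and show that the signed sum behaves like the distribution of a *single* measurement between the endpoints. The main tool is a mixing inequality for the measurement operator whose constants do not depend on the group.

We also prove that the threshold is optimal, and that exceptional pairs are unavoidable when outliers are the majority. For exact inliers, the all-scans conclusion of [1] follows as a corollary with 70% inliers and logarithmic degree.

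## 2. Related Works

**Robust synchronization.** Large outlier fractions can be tolerated when the outliers are random [2, 3, 4]. Lerman and Shi [5] allow adversarial outliers over compact groups, provided that few of the short cycles through each edge are corrupted. These results identify one solution, which an adversarial majority rules out.

**Multiple solutions.** The closest work is [1], from which we take the problem, the noise model and the propagate-then-cluster design. Cucuringu and Tyagi [6] analyze mixtures of angular synchronization instances with random outliers. Birdal et al. [7] synchronize distributions over rotations. Returning a list when inliers are a minority is the viewpoint of list-decodable learning [8]. We know of no earlier guarantee with optimal list size for synchronization against an adversarial majority.

**Unique games.** Kolla, Makarychev and Makarychev [9] study adversarial constraints on a random set of edges. They handle corruption rates below $1/3$ on arbitrary graphs, with degree growing with the alphabet size, and prove conditional hardness from $1/2$ on. Bafna and Minzer [10] treat affine games of low completeness on certain expanding graphs. Their goal is an assignment satisfying many constraints, which need not be the planted one.

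**Spectral techniques.** Lemma A.2 is an operator-valued version of the local-to-global correlation argument of [11, 12]. Anderson et al. [13] give a related bound that depends on the alphabet size. Estimation by spectral truncation goes back at least to [14]. Finding a spectral band of small energy is the idea of the spectral regularity lemma [15], and polynomial approximation of test functions comes from the Green–Tao transference method; see [16].

**Filtered random walks.** Implementing a polynomial filter by signed combinations of walks appears in [17, 18]. In particular, [18] uses filters whose coefficients have the same order of magnitude as ours. Our walks also carry a group element.

## 3. Approach

Section 3.1 sets up the problem, and Sections 3.2 and 3.3 give the algorithm. Section 3.4 describes an optional step for exact recovery.

### 3.1. Problem Statement and Approach Overview

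**Problem statement.** The ground truth consists of elements $T_1,\dots,T_n$ of a group $\mathbb G$ and an unknown finite subgroup $H$ of order $K^*$. The correct transformations from scan $j$ to scan $i$ are
$$T^*_{ij,h}=T_ihT_j^{-1},\qquad \mathcal T^*_{ij}=\{T^*_{ij,h}:h\in H\}.$$
We treat two settings together, each with a metric $\rho$ and a noise level $\sigma$.

- *Noisy setting.* Here $\mathbb G=SE(3)$, $\sigma>0$, and $\rho(T,T')=\|R-R'\|_F+\|\mathbf t-\mathbf t'\|$, where $R$ and $\mathbf t$ are the rotation and translation of $T$. The unit of length is chosen so that every $T^*_{ij,h}$ has translation of norm at most 1.
- *Exact setting.* Here $\mathbb G$ is any group, for example $SE(3)$, while $\sigma=0$ and $\rho$ is the 0/1 metric.

Write $\mathcal B(T,s)$ for the closed ball of radius $s$ about $T$. The input is a graph $([n],\mathcal E)$ with measurements $T^{in}_{ij}=(T^{in}_{ji})^{-1}$ on its edges. Given a root $r$, whose frame serves as the world frame, we output lists $\mathcal T_{r1},\dots,\mathcal T_{rn}$ of at most $K$ elements each.

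The algorithm knows $K$, an accuracy $\epsilon$, the noise level $\sigma$ and the degree parameter $D=np_e$. It does not know $H$ or $K^*$. Unlike in [1], $K$ is a budget and may exceed $K^*$. Arithmetic, group operations, distance evaluations and random draws have unit cost.

**Approach overview.** We remove high-degree vertices and construct a polynomial $q$. Random walks from the root compose the measurements they traverse, and $q$ determines their lengths and weights. Each scan keeps its $K$ heaviest clusters.

### 3.2. Preprocessing: Trimming and Filter Design

Following [19], delete all edges incident to vertices of degree above $2D$. Put $a_{ij}=1/D$ on the remaining edges and $a_{ij}=0$ elsewhere. The matrix $a$ is symmetric and has row sums at most 2.

The filter uses constants $\xi\in(0,1/2)$ and $1>\eta_1>\dots>\eta_{L+1}>0$. They depend only on $(K,\epsilon)$ and are fixed in Section A.5. For each $s\le L$, choose a polynomial $y_s$ such that, on $[-2,2]$,
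$$0\le y_s\le1,\qquad y_s(x)\le\frac{\xi x^2}{16}\ \text{ if }|x|\le\eta_{s+1},\qquad y_s(x)\ge1-\frac\xi4\ \text{ if }|x|\ge\eta_s.\tag{1}$$
With $\ell=\lceil4\log n/\log D\rceil$, define
$$q_s(x)=x\sum_{k=\ell}^{2\ell}\binom{2\ell}{k}y_s(x)^k\big(1-y_s(x)\big)^{2\ell-k},\qquad q=\frac1L\sum_{s=1}^Lq_s=\sum_kc_kx^k.\tag{2}$$
Let $\Lambda=\sum_k|c_k|2^k$ and $\gamma=\epsilon/5$. Let $N=\lceil C_1\gamma^{-2}2^\ell\Lambda^2n\log n\rceil$, where $C_1$ is a large absolute constant.

### 3.3. Transformation Propagation and Clustering

**Propagation.** Run $N$ independent walks, each as follows.

1. Draw a length $k$ with probability $|c_k|2^k/\Lambda$, and start in state $(r,I)$.
2. From state $(i,z)$, move with probability $a_{ij}/2$ to $(j,\,z\,u\,T^{in}_{ij}u')$, where $u,u'$ are fresh Haar-uniform elements of $\mathcal B(I,\sigma)$. With the remaining probability, discard the walk.
3. If the walk is in state $(j,z)$ after $k$ steps, deposit the point $z$ at scan $j$ with weight $\operatorname{sign}(c_k)\,n\Lambda/N$.

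**Clustering.** Let $\nu_{rj}(\mathcal X)$ be the total weight deposited at $j$ inside a set $\mathcal X\subseteq\mathbb G$. Give each point $z$ deposited at $j$ the score $\nu_{rj}(\mathcal B(z,16\sigma))$. Add a point of highest score to $\mathcal T_{rj}$, and remove all points within distance $32\sigma$ of it. Do this $K$ times, or until no point remains, without recomputing scores.

### 3.4. Postprocessing: Estimation of $K^*$ and Exact Recovery

This step is used only when $\sigma=0$, most edges are correct, and a bound $K_{\max}\ge K^*$ is given. Run the algorithm with $K=2K_{\max}$ and $\epsilon=10^{-4}/K$.

Call $\mathcal C\subseteq\mathcal T_{rj}$ *heavy* if it is a coset of a finite subgroup and each of its elements has score at least $0.69/|\mathcal C|$. Let $\mathcal C_j$ be a heavy set, or $\{I\}$ if there is none. For $\lceil\log_2n\rceil$ rounds, simultaneously replace each $\mathcal C_j$ by the majority among the sets $\mathcal C_iT^{in}_{ij}$, $(i,j)\in\mathcal E$, if a majority exists. Then pick $g\in\mathcal C_1$ and form the answer $(g^{-1}\mathcal C_j)_{j\le n}$.

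Repeat with $O(\log n)$ independent uniform roots. Return the majority answer, and the size of its sets as the estimate of $K^*$.

## 4. Analysis

This section states the guarantees. Complete proofs are in the supplemental material below.

**Noise model.** The parameters are $n$, $p_e$, $\sigma$ and $\alpha\le1/K^*$.

- Each pair $i<j$ is an edge independently with probability $p_e$.
- Independently, each edge $(i,j)$ with $i<j$ receives label $h$ with probability $\alpha$ for each $h\in H$, and otherwise no label. If $(i,j)$ has label $h$, then $(j,i)$ has label $h^{-1}$.
- An adversary who sees the graph, the labels and the ground truth chooses all measurements. The only restriction is that $\rho(T^{in}_{ij},T^*_{ij,h})\le\sigma$ whenever $(i,j)$ has label $h$.

The model of [1] favors one mode by an offset $\delta$. Handing that surplus to the adversary gives $\alpha=p_g/K^*-\delta/(K^*-1)$, or $\alpha=p_g$ if $K^*=1$. The tolerance $\sigma$ takes the place of their snapping to a grid.

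**Recovery conditions.**

**Theorem 4.1 (Main theorem).** *For every integer $K\ge1$ and every $\epsilon\in(0,1)$ there are constants $D_0$ and $C$, depending only on $K$ and $\epsilon$, with the following property. In either setting, suppose that*
$$D=np_e\ge D_0\qquad\text{and}\qquad\alpha\ge\frac1{K+1}+\epsilon .$$
*Then with probability $1-O(n^{-3})$, for all but $\epsilon n^2$ pairs $(r,j)$, every element of $\mathcal T^*_{rj}$ lies within distance $40\sigma$ of an element of $\mathcal T_{rj}$. After trimming, the expected time to compute all $n$ lists of one root is at most $Cn^{1+C/\log D}\log^2n$.*

In particular, all but $\sqrt\epsilon\,n$ roots give a K-best solution that is correct on all but $\sqrt\epsilon\,n$ scans. For equally likely modes, the list size is $\lfloor K^*/p_g\rfloor$. For example, six candidates suffice for an object with twofold symmetry and 70% adversarial outliers.

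**Theorem 4.2.** *Let $\mathbb G=SE(3)$ and $\sigma=0$, and let $p_e$ be arbitrary. In each case below there are a random ground truth and an adversary for which the conclusion holds for every algorithm with lists of size $K$.*

1. *If $\alpha\le1/(K+1)$ and $K^*$ divides $K+1$, then $\Pr[\mathcal T^*_{rj}\not\subseteq\mathcal T_{rj}]\ge K^*/(K+1)$ for all $r\ne j$.*
2. *If $K^*=1$ and $0<\alpha\le1/2$, then, given the graph, $\Pr[\mathcal T^*_{1j}\subseteq\mathcal T_{1j}]\le K\lfloor1/\alpha\rfloor^{-k}$ for every $j$ at graph distance $k$ from scan 1.*

Part 1 shows that the threshold of Theorem 4.1 is optimal for every $K$, even on the complete graph. Part 2 shows that exceptional pairs must be allowed. When $D=n^{o(1)}$, typical distances diverge, so no bounded list size works from a root known to the adversary.

When outliers are few, the exceptional pairs can be repaired.

**Corollary 4.3.** *Let $\sigma=0$, $K^*\le K_{\max}$ and $K^*\alpha\ge0.7$. If $np_e\ge C\log n$ for a suitable $C=C(K_{\max})$, then with probability $1-O(n^{-3})$ the procedure of Section 3.4 returns $K^*$ and all the sets $\mathcal T^*_{1j}$. Its expected time is $O(|\mathcal E|\log^2n)+n^{1+o(1)}$.*

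For exact inliers and $\delta\le0.1$, these hypotheses hold throughout the range of Theorem 4.1 of [1], for large $n$. We have not optimized the constants in the corollary.

## 5. Conclusions

We have shown that $1/(K+1)$ is the threshold for K-best transformation synchronization against adversarial outliers. Signed propagation attains it on sparse graphs, with an error that does not grow with path length. The result is theoretical: $D_0$ and $C$ come from a regularity argument and are very large. Whether they can be made polynomial in $K/\epsilon$ is left open.

---

# Supplemental Material

## A. Proof of Theorem 4.1

Throughout, $n\ge D\ge D_0$ is large. Since $K^*\le1/\alpha<K+1$, we have $K^*\le K$.

### A.1. The graph and the measurement operator

Let $J$ be the all-ones matrix, and let $a^h$ be the restriction of $a$ to ordered pairs with label $h$.

**Lemma A.1.** *There is an absolute constant $C_0$ such that, with $\lambda=C_0/\sqrt D$ and with probability $1-O(n^{-3})$,*
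$$\|a-J/n\|\le\lambda,\qquad\|a^h-\alpha J/n\|\le\lambda\quad\text{for all }h\in H.\tag{3}$$

*Proof.* We use [20, Theorem 2.1] in the following form. Consider a graph on $m$ vertices with independent edges of probabilities $p_{ij}$, and let $d=m\max p_{ij}$. With probability $1-m^{-4}$, deleting the edges at any set of at most $10m/d$ vertices leaves an adjacency matrix within $O(\sqrt d+\sqrt{d'})$ of the original expectation in operator norm. Here $d'$ is the remaining maximum degree.

The degree sum of a fixed set of $s=\lceil n/D\rceil$ vertices is a sum of independent variables in $[0,2]$ with mean at most $sD$. It exceeds $2sD$ with probability at most $e^{-sD/6}$. There are at most $(eD)^s$ such sets. So with probability $1-e^{-n/12}$, at most $n/D$ vertices are trimmed.

Apply the cited theorem to the observation graph. Apply it also to the strict upper and lower triangles of the indicator matrix of each label, each viewed as a bipartite graph on $2n$ vertices with independent edges. After dividing by $D$, the missing diagonals contribute at most $1/n$. A union bound gives (3). ∎

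From now on fix an input satisfying (3). For large $D_0$ we have $\lambda\le D^{-1/4}$, and hence $n\lambda^\ell\le1$.

**Measure.** In the noisy setting, normalize Haar measure so that $\mathcal B(I,\sigma)$ has volume 1. A ball of radius $s$ in $SE(3)$ has volume proportional to $s^3\min(1,s)^3$, up to absolute factors. So balls of radius $16\sigma$ have volume at most an absolute constant $V_0\ge1$. In the exact setting, replace $\mathbb G$ by the countable subgroup generated by the input and the ground truth, and use counting measure. In both settings the group is unimodular, $\rho$ is left-invariant, and balls about $I$ are closed under inversion.

**Trace.** We use the following standard facts [21]. Let $\mathcal N$ be the von Neumann algebra generated by the left translations $U_g$ on $L^2(\mathbb G)$. It has a faithful normal semifinite trace $\tau$. Its elements with $\tau(X^*X)<\infty$ are exactly the bounded convolution operators $f\mapsto k*f$ with $k\in L^2$, and for these $\tau(X^*X)=\|k\|_{L^2}^2$. We identify such an operator with $k$. Its integral kernel is $k(xy^{-1})$.

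Extend $\tau$ to matrices over $\mathcal N$ by summing over the diagonal. Write $\|X\|$ for the operator norm, $\|X\|_2=\tau(X^*X)^{1/2}$ and $\|X\|_1=\tau(|X|)$. All our functions are real, and
$$\langle X,Y\rangle=\tau(X^*Y)=\sum_{i,j}\int X_{ij}Y_{ij}.$$
We use the last expression, and its norm, for any arrays of $L^2$ functions. Functional calculus, polar decomposition, cyclicity of the trace and Hölder's inequalities hold as for ordinary matrices.

**The operator.** Let $\kappa$ be the indicator of $\mathcal B(I,\sigma)$. Then $\kappa=\kappa^*$, $\|\kappa\|\le1$ and $\|\kappa\|_2=1$. Define
$$M_{ij}=\kappa\,U_{T^{in}_{ij}}\,\kappa,\qquad A_{ij}=a_{ij}M_{ij},$$
with $A_{ij}=0$ on non-edges. As a function, $M_{ij}$ is the probability density of $uT^{in}_{ij}u'$. Both $\|M_{ij}\|$ and $\|M_{ij}\|_2$ are at most 1. Thus $A$ is self-adjoint, $\|A\|\le\|a\|\le2$, and $\|(A^k)_{ij}\|_2\le(a^k)_{ij}$ for $k\ge1$. By (3), all but one of the singular values of $a$ are at most $\lambda$, so
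$$\|(A/2)^{2\ell}\|_2^2\le1+n\lambda^{4\ell}\le2.\tag{4}$$

### A.2. A mixing inequality

**Lemma A.2.** *Let $Q=\operatorname{diag}(Q_1,\dots,Q_n)$ be a projection over $\mathcal N$ with $\sum_i\|Q_i\kappa\|_2^2\le\beta n$, where $\beta>0$. If $W=QW$ is a matrix over $\mathcal N$ with $\|W\|_1<\infty$, then*
$$\langle A,W\rangle^2\le4\sqrt\beta\,\|W\|_2^2+4\lambda\|W\|_1^2 .$$

*Proof.* Let $k=\|W\|_1$, which we may assume is positive. Polar decomposition gives $W=YZ^*$ with $Y=QY$ and $\|Y\|_2^2=\|Z\|_2^2=k$. Let $Y_i$ and $Z_j$ be the rows of $Y$ and $Z$, and set
$$P_i=Y_iY_i^*+\frac{k}{\beta n},\qquad P'_j=Z_jZ_j^*+\frac kn,$$
$$\tilde Y_i=P_i^{-1/4}Y_i,\qquad\tilde Z_j=(P'_j)^{-1/4}Z_j,\qquad X_{ij}=\tilde Y_i\tilde Z_j^* .$$
The projection $Q_i$ commutes with $P_i$, and $W_{ij}=Q_iP_i^{1/4}X_{ij}(P'_j)^{1/4}$.

Put $y_i=\|Q_iP_i^{1/2}\kappa\|_2$ and $z_j=\|(P'_j)^{1/2}\kappa\|_2$. Then $y_i^2\le\|Y_i\|_2^2+\frac k{\beta n}\|Q_i\kappa\|_2^2$, so $\sum y_i^2\le2k$. Likewise $\sum z_j^2\le2k$. With $U=U_{T^{in}_{ij}}$,
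$$\|Q_iP_i^{1/4}M_{ij}(P'_j)^{1/4}\|_2^2=\tau\big(\kappa Q_iP_i^{1/2}\kappa\cdot U\kappa(P'_j)^{1/2}\kappa U^*\big)\le y_iz_j .$$
Hence $|\langle M_{ij},W_{ij}\rangle|\le\sqrt{y_iz_j}\,\|X_{ij}\|_2$. By Cauchy–Schwarz and $\|a\|\le2$,
$$\langle A,W\rangle^2\le\Big(\sum a_{ij}y_iz_j\Big)\Big(\sum a_{ij}\|X_{ij}\|_2^2\Big)\le4k\sum a_{ij}\|X_{ij}\|_2^2 .$$

Now $\|X_{ij}\|_2^2=\langle\tilde Y_i^*\tilde Y_i,\tilde Z_j^*\tilde Z_j\rangle$. These vectors satisfy
$$\|\tilde Y_i^*\tilde Y_i\|_2^2=\tau\big((Y_iY_i^*)^2P_i^{-1}\big)\le\|Y_i\|_2^2,$$
and similarly for $\tilde Z_j$. Applying (3) to them coordinate by coordinate gives
$$\sum a_{ij}\|X_{ij}\|_2^2\le\frac1n\|X\|_2^2+\lambda k .$$
Finally, $P_i\ge k/(\beta n)$ and $P'_j\ge k/n$ imply $\|X\|_2^2\le\sqrt\beta\,(n/k)\|W\|_2^2$. Combining these bounds proves the lemma. ∎

### A.3. Factored kernels

Call an array $\mu$ *$S$-factored* if $\mu_{ij}=Y_iZ_j^*$, where the $Y_i$ and $Z_j$ are rows over $\mathcal N$ whose operator norms and 2-norms are all at most $\sqrt S$. Define the spectral truncation $B_\eta=A\,\mathbf 1(|A|\ge\eta)$.

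**Lemma A.3.** *If $\lambda\le\eta^2/8$, then $\|B_\eta\|_2^2\le8$. Moreover, for all $\eta,\xi>0$ there are $S$ and $\lambda_0>0$, depending only on $\eta$ and $\xi$, such that for $\lambda\le\lambda_0$ some $S$-factored $\mu$ satisfies*
$$\|\mu/n-B_\eta\|_2\le\xi,\qquad\|\mu\|_2\le3n.$$

*Proof.* Write $B=B_\eta$ and $b=\|B\|_2^2\le\|A\|_2^2<\infty$. Then $\langle A,B\rangle=b$ and $\|B\|_1\le b/\eta$. Lemma A.2 with $Q=I$ and $\beta=1$ gives $b^2\le4b+b^2/2$. So $b\le8$ and $\|B\|_1\le8/\eta$.

Let $b_i=n\tau(|B|_{ii})$, so that $\sum b_i\le8n/\eta$. If $b_i>S$, put $Q_i=I$. Otherwise let $Q_i$ be the spectral projection of $n|B|_{ii}$ onto $(S,\infty)$. In both cases $\|Q_i\kappa\|_2^2\le b_i/S$. Since $BA=B^2$, we have $\langle A,QB\rangle=\|QB\|_2^2$. Lemma A.2 with $\beta=8/(\eta S)$ gives
$$\|QB\|_2^4\le32\sqrt{8/(\eta S)}+256\lambda/\eta^2 .$$
Choose $S$ and $\lambda_0\le\eta^2/8$ so that $\|QB\|_2\le\xi/2$. Then $\mu=n(I-Q)B(I-Q)$ satisfies both norm bounds.

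Also $\mu=YZ^*$ with $Z=\sqrt n(I-Q)|B|^{1/2}$ and $Y=Z\operatorname{sign}(B)$. The operator $Y_iY_i^*=Z_iZ_i^*=n(I-Q_i)|B|_{ii}(I-Q_i)$ has norm and trace at most $S$. So $\mu$ is $S$-factored. ∎

For a real matrix $\Gamma$, let $\|\Gamma\|_{\rm f}$ be the least value of $\max_i\|y_i\|\max_j\|z_j\|$ over representations $\Gamma_{ij}=\langle y_i,z_j\rangle$. This factorization norm is subadditive, and it is submultiplicative under entrywise products. Moreover $|\sum e_{ij}\Gamma_{ij}|\le n\|e\|\,\|\Gamma\|_{\rm f}$ for every real $n\times n$ matrix $e$.

**Lemma A.4.** *Let $\mu$ and $\omega$ be $S$-factored and let $k\ge0$. With powers and products taken pointwise:*

1. *$|\mu_{ij}|\le S$ and $\|\mu_{ij}\|_2\le S$.*
2. *The matrix with entries $\int\mu_{ij}^{k+1}\omega_{ij}$ has factorization norm at most $S^{k+2}$.*
3. *For every real matrix $\Gamma$ and every matrix $E$ over $\mathcal N$ with $\|E\|_2<\infty$,*
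$$\big|\langle E,(\Gamma_{ij}\mu_{ij}^{k+1})\rangle\big|\le nS^{k+1}\|\Gamma\|_{\rm f}\,\|E\|.$$

*Proof.* The definition of convolution gives
$$\mu_{ij}(xy^{-1})=\langle U_x^*Y_i,U_y^*Z_j\rangle .\tag{5}$$
Together with $\|Y_iZ_j^*\|_2\le\|Y_i\|\|Z_j\|_2$, this proves part 1.

Multiplying an integral kernel pointwise by $\langle y(u),z(v)\rangle$ increases its operator norm by a factor of at most $\sup\|y\|\sup\|z\|$. It also preserves positivity when $y=z$. These are Schur's product theorems, and both follow by expanding the inner product in an orthonormal basis.

By (5), the array $E'=(\Gamma_{ij}\mu_{ij}^kE_{ij})$ therefore has operator norm at most $S^k\|\Gamma\|_{\rm f}\|E\|$. The inner product in part 3 equals $\langle E',\mu\rangle$, and $\|\mu\|_1\le\|Y\|_2\|Z\|_2\le nS$. This proves part 3.

For part 2, stack all $2n$ rows $Y_i,Z_j$ into a matrix $\hat Y$, and put $\hat\mu=\hat Y\hat Y^*$. This array is positive and $S$-factored, and it has $\mu$ as an off-diagonal block. Define $\hat\omega$ in the same way. For real numbers $x_i$, the operator $(x_ix_j\hat\mu_{ij}^{k+1})$ is positive, so its inner product with $\hat\omega$ is nonnegative. Thus $\big(\int\hat\mu_{ij}^{k+1}\hat\omega_{ij}\big)$ is a Gram matrix. Its diagonal entries are at most $S^{k+2}$ by part 1, which proves part 2. ∎

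### A.4. The truncated operator behaves like one measurement

We detect the true modes with the functions
$$\omega^h_{ij}=\big(\kappa U_{T_ih}\big)\big(\mathbf 1_{\mathcal B(I,6\sigma)}U_{T_j}\big)^*,\qquad\text{that is,}\qquad\omega^h_{ij}(g)=\Pr_u\big[\rho(uT^*_{ij,h},g)\le6\sigma\big],$$
where $u$ is uniform in $\mathcal B(I,\sigma)$. Each array $\omega^h$ is $V_0^2$-factored.

Write $T^*=T^*_{ij,h}$. In the noisy setting its translation has norm at most 1, so $\rho(uT^*,T^*)\le2\rho(u,I)\le2\sigma$. Consequently
$$\mathbf 1_{\mathcal B(T^*,4\sigma)}\le\omega^h_{ij}\le\mathbf 1_{\mathcal B(T^*,8\sigma)}.\tag{6}$$
If $(i,j)$ has label $h$, left-invariance gives $\rho(uT^{in}_{ij}u',T^*)\le\sigma+\sigma+2\sigma$. Hence
$$\langle M_{ij},\omega^h_{ij}\rangle=1\quad\text{whenever $(i,j)$ has label }h.\tag{7}$$
Both statements are immediate in the exact setting.

Let $V=(K+1)V_0$. For $f\in L^2(\mathbb G)$, define the *defect* $v_{ij}(f)$ as the least $v\ge0$ such that
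$$-v\le\langle f,\phi\rangle\le1+v\quad\text{for all }0\le\phi\le1\text{ with }\textstyle\int\phi\le V,\tag{8}$$
$$\langle f,\omega^h_{ij}\rangle\ge\alpha-v\quad\text{for all }h\in H.\tag{9}$$
A small defect says that $f$ resembles a sub-probability density with mass at least $\alpha$ near each true mode. The function $v_{ij}$ is convex and $\sqrt V$-Lipschitz on $L^2$. We write $\operatorname{avg}$ for the average over all $n^2$ pairs, and note that $\operatorname{avg}\|nX_{ij}\|_2\le\|X\|_2$.

**Proposition A.5.** *For $\theta,\xi,\eta\in(0,1)$ there are $\eta'\in(0,\eta)$ and $\lambda_0>0$, depending only on these three numbers, such that $\lambda\le\lambda_0$ implies*
$$\operatorname{avg}v_{ij}\big(n(B_\eta)_{ij}\big)\le4\theta V+C_2\big(\xi+\|B_{\eta'}-B_\eta\|_2\big).$$
*The constant $C_2$ depends only on $\theta$ and $K$.*

*Proof.* Take $\mu$ and $S$ from Lemma A.3, and enlarge $S$ so that $S\ge V_0^2$. Let $\psi$ equal 0 on $(-\infty,\theta]$, equal 1 on $[2\theta,\infty)$, and be linear in between. Then
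$$0\le\psi(x)\le|x|/\theta,\qquad x\psi(x)\ge0,\qquad\max(x,0)\le x\psi(x)+2\theta.\tag{10}$$
Define
$$m^\pm_{ij}=\int(\pm\mu_{ij})\,\psi(\pm\mu_{ij}),\qquad w^h_{ij}=\langle\mu_{ij},\omega^h_{ij}\rangle .$$
We use test arrays $F_{ij}=\chi_{ij}\Psi_{ij}$ of three kinds, where $\chi_{ij}\in[0,1]$ is a scalar and $\Psi_{ij}$ is a function with values in $[0,1]$.

| Test | $\chi_{ij}$ | $\Psi_{ij}$ |
|---|---|---|
| (a) | $1$ | $\psi(-\mu_{ij})$ |
| (b) | $\psi(m^+_{ij}-1)$ | $\psi(\mu_{ij})$ |
| (c), one for each $h$ | $\psi(\alpha-w^h_{ij})$ | $\omega^h_{ij}$ |

Each test has $\|F\|_2\le C_3n$, where $C_3=\max(3/\theta,\sqrt{V_0})$. It is essential that $C_3$ does not depend on $S$.

*Step 1: polynomial approximation.* The function $\psi(x)/x$ is continuous. So for any $\zeta>0$, Weierstrass' theorem gives a polynomial $p$ with $p(0)=0$ and $|p(x)-\psi(x)|\le\zeta|x|$ on $[-S,S]$. By Lemma A.4(1), replacing $\psi(\pm\mu_{ij})$ by $p(\pm\mu_{ij})$ changes $\Psi_{ij}$ by at most $\zeta S$ in $L^2$. It changes $m^+_{ij}$ by at most $\zeta S^2$.

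The arguments of the outer $\psi$ in $\chi_{ij}$ lie in an interval bounded in terms of $S$ and $\theta$. Replace this $\psi$ by a polynomial that is $\zeta$-close to it on that interval. For $\zeta$ small in terms of $S,\theta,\xi$, the resulting $\chi'$ and $F'$ satisfy
$$|\chi_{ij}-\chi'_{ij}|\le\xi,\qquad\|F_{ij}-F'_{ij}\|_2\le\xi\qquad\text{for all }i,j.$$
The matrix $\chi'$ is an entrywise polynomial in matrices covered by Lemma A.4(2). So parts 2 and 3 of that lemma give a constant $C'=C'(\theta,\xi,\eta)$ with
$$\|\chi'\|_{\rm f}\le C',\qquad|\langle E,F'\rangle|\le C'n\|E\|$$
for every $E$ as in part 3. Set $\eta'=\min(\eta/2,\xi/C')$. Decrease $\lambda_0$ so that $\lambda_0\le\min(\xi/C',\eta'^2/8)$.

*Step 2: from edges to all pairs.* Take $E=A-B_{\eta'}$. Then $\|E\|\le\eta'$. By Lemma A.3, $\sum\|E_{ij}\|_2\le2n+n\|B_{\eta'}\|_2\le5n$. Comparing $F$ with $F'$ gives $|\langle E,F\rangle|\le6\xi n$.

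Let $\Delta=\|B_{\eta'}-B_\eta\|_2$, so that $\|B_{\eta'}-\mu/n\|_2\le\xi+\Delta$. Therefore
$$\Big|\frac1n\sum a_{ij}\chi_{ij}\langle M_{ij},\Psi_{ij}\rangle-\operatorname{avg}\chi_{ij}\langle\mu_{ij},\Psi_{ij}\rangle\Big|\le6\xi+C_3(\xi+\Delta).\tag{11}$$
Comparing $\chi$ with $\chi'$ and using (3) gives
$$\Big|\frac1n\sum a_{ij}\chi_{ij}-\operatorname{avg}\chi_{ij}\Big|\le4\xi,\qquad\Big|\frac1n\sum a^h_{ij}\chi_{ij}-\alpha\operatorname{avg}\chi_{ij}\Big|\le4\xi.\tag{12}$$

*Step 3: applying the tests.* Whatever the adversary does, $M_{ij}$ is a probability density, so $0\le\langle M_{ij},\Psi_{ij}\rangle\le1$. The first term in (11) is therefore:

- nonnegative in test (a);
- at most $\operatorname{avg}\chi_{ij}+4\xi$ in test (b), by (12);
- at least $\alpha\operatorname{avg}\chi_{ij}-4\xi$ in test (c), by (7) and (12).

It follows from (11) that each of the nonnegative quantities
$$m^-_{ij},\qquad(m^+_{ij}-1)\,\psi(m^+_{ij}-1),\qquad(\alpha-w^h_{ij})\,\psi(\alpha-w^h_{ij})\quad(h\in H)\tag{13}$$
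has average at most $10\xi+C_3(\xi+\Delta)$.

For $\phi$ as in (8), the inequalities (10) give
$$-m^-_{ij}-2\theta V\le\langle\mu_{ij},\phi\rangle\le m^+_{ij}+2\theta V.$$
Applying (10) also to $m^+_{ij}-1$ and $\alpha-w^h_{ij}$ shows that $v_{ij}(\mu_{ij})$ is at most $4\theta V$ plus the sum of the at most $K+2$ quantities in (13). Passing from $\mu$ to $nB_\eta$ adds at most $\sqrt V\xi$ to the average defect. ∎

### A.5. The filter and the choice of constants

Put $\theta=\gamma\epsilon/(8V)$. Choose $\xi$ and $L$ so that
$$(C_2+6\sqrt V)\big(\xi+3/\sqrt L\big)\le\gamma\epsilon/2 .$$
Set $\eta_1=1/2$, and let $\eta_{s+1}$ be the number $\eta'$ that Proposition A.5 assigns to $(\theta,\xi,\eta_s)$. Take $D_0$ large enough that $\lambda$ is below all $L$ resulting values of $\lambda_0$. All these choices depend only on $(K,\epsilon)$.

**Existence of the polynomials (1).** Take a continuous function $g$ with $0\le g(x)\le1/|x|$ that vanishes for $|x|\le\eta_{s+1}$ and equals $1/|x|$ for $|x|\ge\eta_s$. With $\zeta=\xi/32$, take a polynomial $p$ within $\zeta$ of $(1-2\zeta)g$ on $[-2,2]$. Then $y_s=(xp(x))^2$ satisfies (1).

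**Size of the filter.** The polynomial $q$ has degree $O(\ell)$ and is divisible by $x^\ell$. The coefficient norm $\sum|c_k|2^k$ is submultiplicative, and $q(2)\ge2(1-\xi)\ge1$ by the binomial bound below. Hence
$$1\le\Lambda\le e^{O(\ell)}=n^{O(1/\log D)},\tag{14}$$
with constants depending only on $(K,\epsilon)$.

**Accuracy of the filter.** The sum in (2) is the probability that a binomial variable with parameters $2\ell$ and $y_s$ is at least $\ell$. It is at most $(4y_s)^\ell$, and its complement is at most $(4(1-y_s))^\ell$. So on $[-2,2]$,
$$\big|q_s(x)-x\mathbf 1_{|x|\ge\eta_s}\big|\le\xi|x|\mathbf 1_{|x|\ge\eta_s}+|x|\mathbf 1_{\eta_{s+1}\le|x|<\eta_s}+2\xi(x/2)^{2\ell}.$$
Let $\Delta_s=\|B_{\eta_{s+1}}-B_{\eta_s}\|_2$. Lemma A.3 and (4) give
$$\|q_s(A)-B_{\eta_s}\|_2\le6\xi+\Delta_s .$$
The spectral bands are disjoint, so $\sum_s\Delta_s^2\le\|B_{\eta_{L+1}}\|_2^2\le8$. Thus $\frac1L\sum_s\Delta_s\le3/\sqrt L$.

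Define $f_{ij}=n\,q(A)_{ij}$. Proposition A.5, together with the convexity and Lipschitz property of the defect, yields
$$\operatorname{avg}v_{ij}(f_{ij})\le4\theta V+(C_2+6\sqrt V)\big(\xi+3/\sqrt L\big)\le\gamma\epsilon .$$
Call a pair *regular* if $v_{ij}(f_{ij})\le\gamma$. By Markov's inequality, all but $\epsilon n^2$ pairs are regular.

### A.6. Sampling and clustering

**Sampling.** A walk of length $k$ from $r$ ends in state $(j,z)$ with density $2^{-k}(A^k)_{rj}(z)$. Hence $\mathbb E\,\nu_{rj}(\mathcal X)=\int_{\mathcal X}f_{rj}$ for every fixed measurable $\mathcal X$.

To bound the variance, put $e=a-J/n$. Its absolute row and column sums are at most 3, and
$$a^\ell=e^\ell+\sum_{k<\ell}a^k(J/n)e^{\ell-1-k}.$$
So each entry of $a^\ell$ is at most $\lambda^\ell+(3^\ell-2^\ell)/n\le3^\ell/n$. Multiplication by $a/2$ cannot increase the largest entry, and every walk has length at least $\ell$. A walk therefore deposits a point at $j$ with probability at most $2^\ell/n$.

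Thus $\nu_{rj}(\mathcal X)$ is a sum of independent terms bounded by $n\Lambda/N$, with total variance at most $2^\ell n\Lambda^2/N$. Both quantities are at most $\gamma^2/(C_1\log n)$. By Bernstein's inequality, $\nu_{rj}(\mathcal X)$ is within $\gamma/2$ of its mean with probability at least $1-n^{-6}$.

For a ball centered at a deposited point, condition on the walk that deposited it. Replacing that walk by an independent copy changes the sum by at most $2n\Lambda/N\le\gamma/2$. For large $D_0$, (14) gives $N\le n^2$. A union bound over at most $Kn^2+nN$ balls shows that, with probability $1-O(n^{-3})$,
$$\Big|\nu_{rj}(\mathcal X)-\int_{\mathcal X}f_{rj}\Big|\le\gamma\tag{15}$$
for all $r,j$, all balls $\mathcal X=\mathcal B(T^*_{rj,h},8\sigma)$, and all balls $\mathcal X=\mathcal B(z,16\sigma)$ with $z$ deposited at $j$ from root $r$.

**Clustering.** Assume (15), and fix a regular pair $(r,j)$ and $T^*=T^*_{rj,h}$. Let $\mathcal X$ be any ball of radius at most $16\sigma$ that contains $\mathcal B(T^*,8\sigma)$. By (6), (8) and (9),
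$$\int_{\mathcal X}f_{rj}=\langle f_{rj},\omega^h_{rj}\rangle+\langle f_{rj},\mathbf 1_{\mathcal X}-\omega^h_{rj}\rangle\ge\alpha-2\gamma .$$
In particular $\nu_{rj}(\mathcal B(T^*,8\sigma))\ge\alpha-3\gamma>0$, so some deposited point $z$ lies within $8\sigma$ of $T^*$. Taking $\mathcal X=\mathcal B(z,16\sigma)$ shows that its score is at least $\alpha-3\gamma$.

Suppose that $z$ is never removed. Then $z$ and the $K$ selected points are pairwise more than $32\sigma$ apart, and all have score at least $\alpha-3\gamma$. Their balls of radius $16\sigma$ are disjoint and have total volume at most $V$. By (8) and (15),
$$1+\gamma\ge(K+1)(\alpha-4\gamma)\ge1+(K+1)\gamma,$$
where the last step uses $\alpha\ge\frac1{K+1}+5\gamma$. This is a contradiction. So $z$ is within $32\sigma$ of a selected point, and that point is within $40\sigma$ of $T^*$.

**Running time.** Propagation takes $O(N\ell)$ operations. Clustering at one scan is quadratic in the number of its points, so its expected total cost is $O(N+2^\ell N^2/n)$. By (14), both are at most $Cn^{1+C/\log D}\log^2n$. This proves Theorem 4.1. ∎

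## B. Proof of Theorem 4.2

**Part 1.** Let $\mathcal Z$ be a cyclic group of rotations of order $K+1$, and let $H$ be its subgroup of order $K^*$. Draw the $T_i$ independently and uniformly from $\mathcal Z$. Write $T^{in}_{ij}=T_ig_{ij}T_j^{-1}$ for $i<j$.

The labels force $g_{ij}=h$ with probability $\alpha\le1/|\mathcal Z|$ for each $h\in H$. The adversary can therefore fill in the unlabeled edges so that the $g_{ij}$ are independent and uniform on $\mathcal Z$. The input is then independent of the $T_i$. Any list omits some element of $\mathcal Z$, and for $r\ne j$ that element lies in $\mathcal T^*_{rj}$ with probability $K^*/(K+1)$.

**Part 2.** Fix the graph and let $m=\lfloor1/\alpha\rfloor\ge2$. Draw the $T_i$ independently from Haar measure on $SO(3)$. Let $g_1,g_2,\dots$ be independent rotations by $2\pi/m$ about uniformly random axes.

Say that an edge $(i,j)$ has *level* $s$ if $i$ and $j$ are at distances $s-1$ and $s$ from scan 1. On such an edge put $T^{in}_{ij}=T_ig_s^{e_{ij}}T_j^{-1}$. Labeled edges must have $e_{ij}=0$. Since $\alpha\le1/m$, the adversary can make the $e_{ij}$ independent and uniform on $\mathbb Z_m$. All other edges are measured exactly.

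For $b\in\mathbb Z_m$ and $c=g_s^b$, consider the following substitution at level $s$:

- replace $T_j$ by $T_jc$ for every $j$ at distance at least $s$ from scan 1;
- add $b$ to $e_{ij}$ on all edges of level $s$;
- replace $g_{s'}$ by $c^{-1}g_{s'}c$ for all $s'>s$.

It preserves the joint law of $(T,g,e)$ and changes no measurement.

Let $j$ be at distance $k$. Performing substitutions at levels $k,k-1,\dots,1$ fixes $T_1$ and replaces $T_j$ by $T_jg_k^{b_k}\cdots g_1^{b_1}$. These $m^k$ elements are almost surely distinct. Indeed, if two coincide and $s$ is the largest index where their exponents differ, then a nontrivial power of $g_s$ equals a function of $g_1,\dots,g_{s-1}$. This has probability zero, because that power has an independent uniform axis.

So there are $m^k$ almost surely distinct values, one of them $T_1T_j^{-1}$, that are equally likely to lie in $\mathcal T_{1j}$. At most $K$ of them can lie in it at once. Each therefore does so with probability at most $K/m^k$. ∎

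## C. Proof of Corollary 4.3

We have $\alpha\ge1.4/K\ge1/(K+1)+\epsilon$, so Section A applies. Assume (3) and (15). By Chernoff's bound, we may also assume that every vertex has at most $1.1D$ edges, of which at least $0.65D$ are labeled. In particular nothing is trimmed.

**Identifying the coset.** Let $(r,j)$ be regular. By Section A.6, the coset $\mathcal T^*_{rj}$ lies in $\mathcal T_{rj}$, and its scores are at least $\alpha-3\gamma\ge0.69/K^*$. So it is heavy. By (8) and (15), every subset of the list has total score at most $1+(K+1)\gamma<1.01$.

Suppose $\mathcal C\ne\mathcal C'$ are both heavy, with $|\mathcal C'|\ge|\mathcal C|$. Their intersection is either empty or a coset properly contained in $\mathcal C'$. By Lagrange's theorem, $|\mathcal C'\setminus\mathcal C|\ge|\mathcal C'|/2$. Their union then has total score at least $1.5\cdot0.69>1.01$, which is impossible. Hence $\mathcal C_j=\mathcal T^*_{rj}$ for every regular pair.

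**Repairing the other scans.** At least 90% of the roots have at most $10\epsilon n\le10^{-3}n$ irregular pairs. Fix such a root. Let $W$ and $W'$ be the sets of scans with $\mathcal C_j\ne\mathcal T^*_{rj}$ before and after a round.

A labeled edge $(i,j)$ with $i\notin W$ votes for $\mathcal T^*_{ri}T^{in}_{ij}=\mathcal T^*_{rj}$. So every $j\in W'$ has at least $0.1D$ neighbors in $W$. If $|W|\le10^{-3}n$, then (3) gives, for large $C$,
$$0.1\sqrt{|W'|}\le\|a\mathbf 1_W\|\le\big(\sqrt{|W|/n}+\lambda\big)\sqrt{|W|}\le0.05\sqrt{|W|}.$$
Each round thus divides the number of errors by at least 4, and none remains at the end.

For $g\in\mathcal T^*_{r1}$ we have $g^{-1}\mathcal T^*_{rj}=\mathcal T^*_{1j}$. So at least 90% of the roots give the same correct answer, and the majority over $O(\log n)$ random roots is correct with probability $1-O(n^{-3})$. Each root costs $n^{1+o(1)}+O(|\mathcal E|\log n)$ expected operations. ∎
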